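# The Cost of Reversals in Automata Linear Dynamic Logic on Finite Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata Linear Dynamic Logic on Finite Traces (ALDL$_f$), introduced by Smith and Vardi, is a temporal logic whose modalities are finite automata that walk along a trace. A single automaton may reverse its direction. Call a formula *one-way* if each of its automata moves only forward or only backward, where the two kinds may be nested freely.

Here we determine, up to a constant factor in the exponent, the cost of removing reversals within a given nesting depth. For $1\le d\le n/21$, expressing an $n$-state automaton without tests by a one-way formula of depth $d$ requires, in the worst case, an automaton with $(d+1)^{\Theta(n/d)}$ states. The lower bound holds for a deterministic automaton over three propositions, however many automata and Boolean connectives the one-way formula uses. Thus the cost is exponential at every fixed depth, and polynomial size requires depth linear in $n$. Linear depth suffices for polynomial size when equal subformulas are shared. The lower bound uses Babai's Unaffected Stabilizer Theorem.

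## 1. Introduction

Linear Dynamic Logic on Finite Traces (LDL$_f$) describes the future of a position by regular expressions [DV13]. Its pure-past variant PLDL$_f$ describes the past in the same way [DDFR20]. Smith and Vardi introduced ALDL$_f$, which replaces the regular expressions by *path automata* that can move in both directions. They showed that satisfiability remains PSPACE-complete [SV25].

Three features of ALDL$_f$ can make a formula shorter. The first is the use of automata in place of expressions. The second is the presence of both past and future modalities. Exponential savings from such features are well known [GH08, LMS02]. The third is that one path automaton can go forward, turn back, and go forward again, arbitrarily often.

This work concerns the third feature. To isolate it, we compare ALDL$_f$ with its *one-way* fragment, in which no path automaton has both forward and backward transitions. This fragment keeps the first two features. It contains LDL$_f$, PLDL$_f$, and all formulas obtained by nesting the two. A one-way formula can change direction only by entering a subformula, so there are two resources to consider: the size of its automata and the depth to which they are nested.

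Our main contribution is a tight tradeoff between these resources. We construct a deterministic path automaton $W_m$ with $3m+1$ states, no tests, and three propositions. For every $1\le d\le m/6$, every one-way formula of depth $d$ that defines the language of $\langle W_m\rangle\mathbf{true}$ contains an automaton with at least
$$(d+1)^{m/(6d)}-1$$
states. This is a bound on a single automaton of the formula. It cannot be avoided by using many small automata, large Boolean combinations, or shared subformulas.

We also give a translation that matches this bound up to a constant factor in the exponent. At linear depth it has polynomial size, provided equal subformulas are counted once. In that measure, therefore, no superpolynomial lower bound holds without a restriction on depth.

### 1.1 Outline

Section 2 recalls ALDL$_f$ and the algebraic facts we need, and Section 3 discusses related work. In Section 4 we define one-way formulas and the automaton $W_m$. In Section 5 we give the translation and prove it correct. In Section 6 we develop the tools for the lower bound. Section 7 contains the main proofs, and Section 8 concludes.

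## 2. Preliminaries

A *trace* $\pi$ is a nonempty finite word over $2^{AP}$, with positions $0,\dots,|\pi|-1$. Formulas of ALDL$_f$ are given by
$$\varphi::=P\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle U\rangle\varphi,$$
where $P\in AP$ and $U$ is a path automaton. We treat $[U]\varphi$ as an abbreviation for $\neg\langle U\rangle\neg\varphi$.

A *path automaton* is an NFA $U=(Q,T,\Delta,q_0,F)$ whose labels have the form $\zeta$, $\zeta^-$, or $\psi?$. Here the *guard* $\zeta$ is propositional and the *test* $\psi$ is an ALDL$_f$ formula. A *configuration* on $\pi$ is a pair of a state and a position of $\pi$. From $(p,i)$ there is a *step* to

- $(q,i+1)$, if $(p,\zeta,q)\in\Delta$ and $\pi,i\models\zeta$;
- $(q,i-1)$, if $(p,\zeta^-,q)\in\Delta$ and $\pi,i\models\zeta$;
- $(q,i)$, if $(p,\psi?,q)\in\Delta$ and $\pi,i\models\psi$,

provided the target is a configuration. A *walk* is a finite, possibly empty, sequence of consecutive steps. We have $\pi,i\models\langle U\rangle\varphi$ iff some walk leads from $(q_0,i)$ to a configuration $(q,j)$ with $q\in F$ and $\pi,j\models\varphi$.

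The *language* of $\varphi$ is $\mathcal L(\varphi)=\{\pi\mid\pi,0\models\varphi\}$. Two formulas are *equivalent* if they agree at all positions of all traces.

Permutations and binary relations are composed from left to right and act on the right. Thus $pg$ is the image of $p$ under $g$, which is a set if $g$ is a relation. The *support* of a permutation is the set of points it moves. We write $1$ for an identity permutation.

Let $\sigma\in\mathrm{Sym}(Y)$ and $X\subseteq Y$. The permutation $\sigma|X\in\mathrm{Sym}(X)$ sends $t$ to the first of $t\sigma,t\sigma^2,\dots$ that lies in $X$. It is obtained by deleting the points outside $X$ from the cycles of $\sigma$. Hence $(\sigma|X)|X'=\sigma|X'$ for $X'\subseteq X$.

We use three standard facts [RS09, DM96].

- **(F1)** In a finite nonempty semigroup $S$, every element has an idempotent power. There is also an idempotent $e$ such that $eSe$ is a group with identity $e$: any idempotent of the minimal ideal will do.
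- **(F2)** If $|X|\ge5$, then $\mathrm{Alt}(X)$ equals its commutator subgroup, and every nontrivial normal subgroup of $\mathrm{Alt}(X)$ or of $\mathrm{Sym}(X)$ contains $\mathrm{Alt}(X)$.
- **(F3)** If $|Y|\ge3$ and the support $Y'$ of a 3-cycle meets $Y$, then this 3-cycle and $\mathrm{Alt}(Y)$ generate $\mathrm{Alt}(Y\cup Y')$.

We also use the following part of the Unaffected Stabilizer Theorem. Its proof relies on the classification of finite simple groups.

**Theorem 1** (Babai [Bab16, Theorem 1.3.1(a)]). *Let $\Omega$ and $X$ be finite sets and let $G\le\mathrm{Sym}(\Omega)$. Let $\rho:G\to\mathrm{Sym}(X)$ be a homomorphism whose image contains $\mathrm{Alt}(X)$. If $|X|>\max\{8,\,2+\log_2|\Omega|\}$, then some $\omega\in\Omega$ has a stabilizer $G_\omega$ such that $\rho(G_\omega)$ does not contain $\mathrm{Alt}(X)$.*

## 3. Related Work

Two-way automata were used as temporal connectives over infinite words by Kupferman, Piterman, and Vardi [KPV01]. On finite words, an $n$-state two-way nondeterministic automaton has an equivalent NFA with $2^{O(n)}$ states, and Kapoutsis found the exact bound [Kap05]. Our translation uses his *frontiers* together with Shepherdson's tables of loops [She59]. What we add is a decomposition of walks under which $d$ rounds need only frontiers of size about $n/d$.

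Birget [Bir93] and Piterman and Vardi [PV03] translated two-way automata into one-way alternating automata with a quadratic number of states. The states of these automata call one another recursively, whereas the tests of a formula must be nested without cycles. Our lower bound measures the cost of this restriction.

The closest lower bounds concern *sweeping* automata, which turn only at the ends of the input. Following Sipser [Sip80], Berman [Ber80] and Micali [Mic81] showed that two-way deterministic automata are exponentially more succinct than sweeping deterministic automata. Kapoutsis, Královič, and Mömke developed these methods further, including for nondeterministic sweeping automata [KKM12]. Acceptance by a sweeping automaton is a Boolean function of its one-way traversals of the input, so it corresponds to depth one. From depth two on, an automaton can consult other automata, in either direction, at every position it visits. We know of no earlier lower bound for simulating two-way deterministic automata in this setting.

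Geffert's alternation hierarchy [Gef12] and the recent exponential bounds for determinizing and complementing two-way automata [Ope26] address a different question. Their target automata may reverse freely, and so can simulate $W_m$ directly.

Several ingredients of our proof are borrowed. Passing to a minimal ideal is the algebraic form of Sipser's generic strings. Describing a word by its behavior in all two-sided contexts is the idea behind block products [Str94]. We also use a fooling-set argument [Bir92] and Bochert's way of obtaining a 3-cycle as a commutator (see [DM96]). Theorem 1 was proved for Babai's graph isomorphism algorithm.

## 4. Introducing One-Way ALDL$_f$

We first define the fragment and its measures. We then define the formula that is hard for it.

### 4.1 Syntax and Measures

**Definition 2.** A path automaton is *forward* if it has no label $\zeta^-$, and *backward* if it has no label $\zeta$. A formula is *one-way* if each of its path automata, including those inside tests, is forward or backward.

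The *depth* of an atomic proposition is $0$. The depth of a Boolean combination is the largest depth of its operands. The depth of $\langle U\rangle\psi$ is one more than the largest depth among $\psi$ and the tests of $U$.

We count tests and guards, and their subformulas, as subformulas. The *shared size* of a formula is the number of its distinct subformulas plus the total number of states and transitions of its distinct path automata.

Thompson's construction [Tho68], with $\mathbf{true}?$ for empty transitions, turns a path expression of length $\ell$ into a path automaton with $O(\ell)$ states. It preserves depth. So our lower bounds apply, up to a constant factor, to the length of formulas that nest the modalities of LDL$_f$ and PLDL$_f$.

### 4.2 A Hard Formula

Fix five distinct interpretations of three propositions and call them $\mathsf{rot}$, $\mathsf{swap}$, $\mathsf{open}$, $\mathsf{close}$, and $\mathsf{end}$. Each is defined by a guard.

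Intuitively, our automaton follows one of several parallel tracks. The letters $\mathsf{rot}$ and $\mathsf{swap}$ permute the tracks. The letters $\mathsf{open}$ and $\mathsf{close}$ are brackets, and between them there is one additional track. If the automaton reaches the closing bracket on that track, it returns to the matching opening bracket and continues from there.

**Definition 3.** The path automaton $W_m$ has states $R_0,\dots,R_{2m-1}$, $L_0,\dots,L_{m-1}$, and $\mathit{acc}$. Its start state is $R_0$ and its only accepting state is $\mathit{acc}$. Its transitions are as follows.

| Letter | Moving right | Moving left |
|---|---|---|
| $\mathsf{rot}$ | $R_i\to R_{(i+1)\bmod 2m}$ | $L_i\to L_i$ |
| $\mathsf{swap}$ | $R_0\to R_1$; $R_1\to R_0$; $R_i\to R_i$ for $i\ge2$ | $L_i\to L_i$ |
| $\mathsf{open}$ | $R_i\to R_{i+1}$ for $i<2m-1$; $L_0\to R_0$ | $L_i\to L_{i-1}$ for $i>0$ |
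| $\mathsf{close}$ | $R_i\to R_{i-1}$ for $i>0$ | $L_i\to L_{i+1}$ for $i<m-1$; $R_0\to L_0$ |
| $\mathsf{end}$ | none | $R_0\to\mathit{acc}$ |

We let $\Phi_m=\langle W_m\rangle\mathbf{true}$.

The automaton $W_m$ is deterministic and has no tests. It has $3m+1$ states and $O(m)$ transitions. We only need its behavior on well-bracketed words.

**Definition 4.** For $0\le h\le m$, let $X_h=\{h,\dots,2m-1\}$. We define *blocks of height $h$* and their *values* in $\mathrm{Sym}(X_h)$ inductively.

1. The letters $\mathsf{rot}$ and $\mathsf{swap}$ are blocks of height $0$, with values $(0\;1\;\cdots\;2m{-}1)$ and $(0\;1)$.
2. If $u$ is a block of height $h<m$, then $\mathsf{open}\,u\,\mathsf{close}$ is a block of height $h+1$, with value $\mathrm{val}(u)|X_{h+1}$.
3. If $u$ and $u'$ are blocks of height $h$, then so is $uu'$, with value $\mathrm{val}(u)\,\mathrm{val}(u')$.

**Lemma 5.** *Let a block $u$ of height $h$ and value $\sigma$ occur in a trace, with at least one letter on each side.*

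1. *Let $t\in X_h$. Started on the first letter of $u$ in state $R_{t-h}$, the automaton $W_m$ first leaves $u$ to the right, in state $R_{t\sigma-h}$.*
2. *Let $i+h<m$. Started on the last letter of $u$ in state $L_i$, it first leaves $u$ to the left, in state $L_i$.*

*Proof.* We use structural induction on $u$.

**Base case:** For $\mathsf{rot}$ and $\mathsf{swap}$, both claims can be read from the table.

**Inductive step:** Both claims are preserved by concatenation. So let $u=\mathsf{open}\,u'\,\mathsf{close}$, where $u'$ has height $h-1$ and value $\tau$.

For (2), the automaton enters $u'$ in state $L_{i+1}$. By the inductive hypothesis it reaches $\mathsf{open}$ in that state, and it then leaves in state $L_i$.

For (1), it enters $u'$ in state $R_{t-(h-1)}$ and reaches $\mathsf{close}$ in state $R_{t\tau-(h-1)}$. If $t\tau\ne h-1$, it leaves in state $R_{t\tau-h}$. Otherwise it turns, crosses $u'$ in state $L_0$, turns again, and reenters $u'$ in state $R_0$. It next reaches $\mathsf{close}$ in state $R_{t\tau^2-(h-1)}$. Since $t\neq h-1=t\tau$, we have $t\tau^2\ne h-1$, so it leaves in state $R_{t\tau^2-h}$. Both cases agree with $\sigma=\tau|X_h$. ∎

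### 4.3 Example

Let $m=2$. The block $\mathsf{open}\ \mathsf{rot}\ \mathsf{close}$ has value $(0\;1\;2\;3)|\{1,2,3\}=(1\;2\;3)$. Suppose it occupies positions $1,2,3$. Outside the block, track $t$ is represented by $R_{t-1}$. The walk that enters on track $3$ is
$$(R_2,1),\,(R_3,2),\,(R_0,3),\,(L_0,2),\,(L_0,1),\,(R_0,2),\,(R_1,3),\,(R_0,4).$$
It leaves on track $1$, as Lemma 5 states.

## 5. From ALDL$_f$ Formulas to One-Way Formulas

The translation works in $d$ rounds. Each round produces formulas that detect walks returning to their starting position. Walks detected earlier serve as shortcuts. We will see that the remaining part of a walk crosses each boundary between positions only $O(n/d)$ times, so a forward automaton can guess these crossings.

### 5.1 Construction

Consider $\langle U\rangle\psi$, where $U=(Q,T,\Delta,q_0,F)$ has at most $n$ states. Let $1\le d\le n$ and $k=\lceil(n+1)/d\rceil$.

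Add a state $f$ to $U$, with transitions $(f,\mathbf{true},f)$, $(f,\mathbf{true}^-,f)$, and $(q,\psi?,f)$ for $q\in F$. Let $\hat Q=Q\cup\{f\}$. In this section, walks are walks of the extended automaton unless stated otherwise. Then $\pi,i\models\langle U\rangle\psi$ iff there is a walk from $(q_0,i)$ to $(f,i)$.

A *right loop* at $i$ from $p$ to $q$ is a walk from $(p,i)$ to $(q,i)$ that visits no position smaller than $i$. It is *simple* if it repeats no configuration. Its *width* is the maximum, over positions $c$, of its number of steps from $c$ to $c+1$. A shortest right loop from $p$ to $q$ is simple, and so has width at most $n+1\le dk$.

Let $\mathit{right}_{pq}$, $\mathit{left}_{pq}$, and $\mathit{stay}_{pq}$ be the disjunctions of the forward guards, the backward guards, and the tests on transitions from $p$ to $q$. For a $\hat Q\times\hat Q$ matrix $\mu$ of formulas, let $\mu^*$ be the matrix of formulas that expresses its reflexive and transitive closure at the current position. Warshall's algorithm builds $\mu^*$ with $O(n^3)$ shared Boolean connectives.

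**Definition 6.** Let $\lambda^0=\mathit{stay}^*$. For $1\le j\le d$, let $\lambda^j=(\mu^j)^*$, where $\mu^j_{pq}=\langle V^j_{pq}\rangle\mathbf{true}$ and $V^j_{pq}$ is the following forward automaton.

A *frontier* is a pair $(I,O)$ of subsets of $\hat Q$ with $|I|=|O|\le k$. The states of $V^j_{pq}$ are a start state, the nonempty frontiers, and a copy $C^\circ$ of every frontier $C$. The only accepting state is $(\emptyset,\emptyset)^\circ$. The transitions are

- $(C^\circ,\mathbf{true},C)$, for each nonempty frontier $C$;
- $(S,\mathit{link}(S,C)?,C^\circ)$, where $S$ is the start state or a nonempty frontier, and $C$ is any frontier.

To define $\mathit{link}(S,C)$, let $C=(I',O')$. If $S=(I,O)$, the *sources* are the disjoint union $I\sqcup O'$ and the *sinks* are $I'\sqcup O$. If $S$ is the start state, the sources are $\{p\}\sqcup O'$ and the sinks are $I'\sqcup\{q\}$. A source $a$ is *joined* to a sink $b$ if the following formula holds:
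$$\begin{cases}
\bigvee_{z\in\hat Q}\big(\lambda^{j-1}_{az}\wedge\mathit{right}_{zb}\big)&\text{if $b$ comes from }I',\\[2pt]
\bigvee_{z\in\hat Q}\big(\lambda^{j-1}_{az}\wedge\mathit{left}_{zb}\big)&\text{if $b$ comes from }O,\\[2pt]
\lambda^{j-1}_{aq}&\text{if $b$ is the additional sink }q.
\end{cases}$$
The formula $\mathit{link}(S,C)$ states that some bijection sends every source to a sink to which it is joined.

### 5.2 Correctness of the Construction

**Lemma 7.** *Let $0\le j\le d$.*

1. *If $\pi,i\models\lambda^j_{pq}$, then there is a right loop at $i$ from $p$ to $q$.*
2. *If there is a simple right loop at $i$ from $p$ to $q$ of width at most $jk$, then $\pi,i\models\lambda^j_{pq}$.*

*Proof.* We use induction on $j$.

**Base case:** The right loops of width $0$ are exactly the sequences of test steps.

**Inductive step, (1):** Right loops at $i$ can be concatenated, so it suffices to consider $\mu^j_{pq}$. Take an accepting walk of $V^j_{pq}$ from $i$, and let $(I_c,O_c)$ be the frontier it chooses at position $c$. The last of these frontiers is empty.

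Form a directed graph with the following distinct vertices: an initial vertex standing for $(p,i)$, a final vertex standing for $(q,i)$, a vertex standing for $(b,c+1)$ for each $b\in I_c$, and a vertex standing for $(b,c)$ for each $b\in O_c$. Its edges are given by the bijections that witness the tests.

The initial vertex has one outgoing edge and no incoming edge. The final vertex has one incoming edge and no outgoing edge. Every other vertex has one of each. So the path from the initial vertex ends at the final vertex. By the inductive hypothesis, each edge is realized by a walk that visits no position smaller than $i$. Concatenating these walks gives the required loop.

**Inductive step, (2):** Let $P$ be the given loop. An *excursion at $c$* is a part of $P$ that begins with a step from $c$ to $c+1$ and ends at the next visit to $c$. It is a simple right loop at $c$. Call it *heavy* if its width exceeds $(j-1)k$, and *light* otherwise.

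We claim that there are at most $k$ heavy excursions at each $c$. Suppose there are $t\ge1$ of them. For each one, choose a position $c'\ge c$ from which it steps right more than $(j-1)k$ times. Let $c_0$ be the least chosen position. One of the excursions steps right from $c_0$ at least $(j-1)k+1$ times, and each of the others does so at least once. Distinct excursions at $c$ share no step. Hence $(j-1)k+t\le jk$, which proves the claim.

Let $I_c$ be the set of states reached by the first steps of the heavy excursions at $c$. Let $O_c$ be the set of states in which they end. Since $P$ is simple, both sets have one element per heavy excursion, so $(I_c,O_c)$ is a frontier. Let $V^j_{pq}$ choose these frontiers for $c=i,i+1,\dots$, up to the first empty one. We check that its tests hold.

Let $c>i$. Every heavy excursion at $c$ lies within an excursion at $c-1$, which is then also heavy. After its first step, a heavy excursion at $c-1$ consists of test steps at $c$ and excursions at $c$, followed by one left step. From each heavy excursion at $c-1$, remove the first step. Remove also all but the first step of each heavy excursion at $c$.

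The remaining pieces match the sources $I_{c-1}\sqcup O_c$ bijectively with the sinks $I_c\sqcup O_{c-1}$. Each piece consists of test steps and light excursions, followed by one step to its sink. By the inductive hypothesis, and since $\lambda^{j-1}$ is reflexive and transitive, each source is joined to its sink.

For $c=i$, apply the same decomposition to $P$ itself, shortening only the heavy excursions at $i$. The first piece starts at $(p,i)$. The last piece consists of test steps and light excursions and ends at $(q,i)$. So all tests hold, and $V^j_{pq}$ accepts. ∎

**Theorem 8.** *Let $U$ have at most $n$ states and transition relation $\Delta$, and let $1\le d\le n$. Suppose that $\psi$ and the tests of $U$ are one-way formulas of depth at most $d_0$. Then $\langle U\rangle\psi$ is equivalent to a one-way formula of depth at most $d_0+d$ in which each new automaton has at most*
$$2(3d)^{2\lceil(n+1)/d\rceil}$$
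*states. Apart from $\psi$ and the tests and guards of $U$, this formula has shared size $O(|\Delta|)+(d+1)^{O(n/d)}$.*

*Proof.* By Lemma 7, $\lambda^d_{pq}$ holds exactly where there is a right loop from $p$ to $q$. The mirror image of the construction uses backward automata and gives a matrix $\tilde\lambda^d$ for left loops. A walk from $(q_0,i)$ to $(f,i)$ splits into right and left loops at $i$. So the $(q_0,f)$ entry of $(\lambda^d\vee\tilde\lambda^d)^*$ is equivalent to $\langle U\rangle\psi$. Each round adds one to the depth.

The number of frontiers is at most
$$\Big(\sum_{t\le k}\tbinom{n+1}{t}\Big)^2\le\big(3(n+1)/k\big)^{2k}\le(3d)^{2k},$$
and each new automaton has twice as many states as there are frontiers.

A link formula has at most $2k$ sources. Order them, and for each set $B$ of sinks use one subformula stating that the first $|B|$ sources can be matched onto $B$. This takes $O(k4^k)$ connectives.

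There are $O(dn^2)$ new automata, each with $O((3d)^{4k})$ transitions. The other formulas need $O(|\Delta|+dn^3)$ connectives. Finally, $k\le3n/d$, and $n+1\le(d+1)^{n/d}$ by Bernoulli's inequality. The size bound follows. ∎

**Corollary 9.** *Every ALDL$_f$ formula is equivalent to a one-way formula whose shared size is polynomial in that of the given formula.*

*Proof.* Apply Theorem 8 with $d=n$ once to each distinct modal subformula, innermost first. ∎

## 6. From One-Way Formulas to Permutation Groups

We now turn to the lower bound. Given a one-way formula with small automata, we will build blocks that have different values but look the same to the formula. We deal with one level of nesting at a time, and each level uses up a few tracks.

### 6.1 Definitions and Lemmas

#### 6.1.1 Interchangeable Words

Fix a one-way formula $\varphi$. Words are over the five letters of Section 4.2 and may be empty.

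**Definition 10.** We write $u\equiv_j u'$ if, for all words $x$ and $y$, every subformula of $\varphi$ of depth at most $j$ has the same truth value in $xuy$ and in $xu'y$ at each position of $x$ and at each position of $y$.

The relation $\equiv_j$ is a congruence for concatenation, and $\equiv_0$ relates all words.

Let $\chi=\langle U\rangle\psi$ be a subformula of $\varphi$, where $U=(Q,T,\Delta,q_0,F)$ is forward. Add a state $f$ with transitions $(f,\mathbf{true},f)$ and $(q,\psi?,f)$ for $q\in F$. Let $Q_\chi=Q\cup\{f\}$.

For a position $i$ of a trace $\pi$, define a relation $N_i$ on $Q_\chi$. It contains $(p,q)$ if $q$ can be reached from $p$ by zero or more test transitions followed by one moving transition, where the tests and the guard all hold at $i$. We do not require that the position moved to exists. Then
$$\pi,i\models\chi\iff(q_0,f)\in N_iN_{i+1}\cdots N_{|\pi|-1}.\tag{1}$$
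If $U$ is backward, we use $(f,\mathbf{true}^-,f)$ instead, and let $N_i$ be the converse of the relation just described. Then
$$\pi,i\models\chi\iff(f,q_0)\in N_0N_1\cdots N_i.\tag{2}$$

In either case, let $M^\chi_{x,y}(u)$ be the product of the relations $N_i$ over the positions of $u$ in $xuy$, from left to right. By definition,
$$M^\chi_{x,y}(uu')=M^\chi_{x,u'y}(u)\;M^\chi_{xu,y}(u').\tag{3}$$

**Lemma 11.** *Let $j\ge0$, and let $\chi$ range over the modal subformulas of $\varphi$ of depth $j+1$.*

1. *The relation $M^\chi_{x,y}(u)$ depends on $x$ and $y$ only through their $\equiv_j$-classes.*
2. *If $u\equiv_ju'$ and $M^\chi_{x,y}(u)=M^\chi_{x,y}(u')$ for all $\chi,x,y$, then $u\equiv_{j+1}u'$.*
3. *The congruence $\equiv_j$ has finitely many classes.*

*Proof.* The relation $N_i$ is determined by the letter at $i$ and the truth values at $i$ of the subformulas of depth at most $j$. Replacing $x$, and then $y$, by a $\equiv_j$-equivalent word does not change these data at the positions of $u$. This proves the first claim.

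For the second claim, compare $xuy$ and $xu'y$. Since $u\equiv_ju'$, the relations $N_i$ at the positions of $x$ and $y$ agree. For such a position, the product in (1) or (2) includes all positions of the middle word or none. So each $\chi$ has the same truth value there in both traces. Every subformula of depth $j+1$ is a Boolean combination of such formulas $\chi$ and subformulas of smaller depth.

The third claim follows by induction on $j$. If $\equiv_j$ has finitely many classes, then by the first two claims the $\equiv_{j+1}$-class of a word is determined by its $\equiv_j$-class and a table of relations of fixed finite size. ∎

#### 6.1.2 Groups of Relations

A set of relations can form a group under composition even if its identity is not the identity relation. The next lemma, a form of a classical fact about Boolean matrices, represents such a group by permutations of a small set.

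**Lemma 12.** *Let $G$ be a group of relations on a finite set $Q$, with identity $E$. Let $\Omega=\{pE\mid(p,p)\in E\}$. Then $G$ acts faithfully on $\Omega$ by taking images. Moreover, if $g\in G$ and $(p,p)\in E\cap g$, then $g$ fixes $pE$.*

*Proof.* Let $(p,p)\in E$ and $g\in G$, and let $g^{-1}$ be the inverse in $G$. Since $E=gg^{-1}$, there is a $q$ with $(p,q)\in g$ and $(q,p)\in g^{-1}$. Then $(q,q)\in g^{-1}g=E$. Also $qE\subseteq pgE=pg$ and $pg\subseteq qg^{-1}g=qE$. So $(pE)g=pg=qE\in\Omega$. As $E$ fixes every member of $\Omega$, this defines a group action.

Let $(a,b)\in E$. Since $E=E^{|Q|+1}$, some $E$-path from $a$ to $b$ repeats a point $p$. By transitivity, $(a,p)$, $(p,p)$, and $(p,b)$ lie in $E$. Thus every set $aE$ is a union of members of $\Omega$. If $g$ fixes all members of $\Omega$, then $ag=(aE)g=aE$ for every $a$, so $g=E$. The action is therefore faithful.

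Finally, if $(p,p)\in g$, then $pE\subseteq pgE=(pE)g$. Hence $pE\subseteq(pE)g\subseteq(pE)g^2\subseteq\cdots$. Since $g$ has finite order, these sets are all equal. ∎

#### 6.1.3 Generating the Alternating Group

**Lemma 13.** *Let $\ell\ge1$, $|X|\ge2\ell+1$, and $H\le\mathrm{Sym}(X)$. Suppose that for every $t\in X$ and every $\ell$-element set $B\subseteq X\setminus\{t\}$, some element of $H$ moves $t$ and has its support in $B\cup\{t\}$. Then $H$ contains $\mathrm{Alt}(X)$.*

*Proof.* Given $t$ and $B$, choose an $\ell$-element set $B'$ disjoint from $B\cup\{t\}$. Let $\sigma,\tau\in H$ be the elements provided for $B$ and $B'$, and let $t'=t\tau\in B'$.

On the support of $\sigma$, the permutation $\tau$ agrees with $(t\;t')$. So $\tau^{-1}\sigma\tau=(t\;t')\sigma(t\;t')$, and
$$\sigma^{-1}\tau^{-1}\sigma\tau=(t\sigma\;\;t')(t\;\;t').$$
Thus $H$ contains a 3-cycle that moves $t$ and a point of $B$.

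Let $Y$ be a maximal subset of $X$ with $|Y|\ge3$ and $\mathrm{Alt}(Y)\le H$. Suppose $Y\ne X$. One of $Y$ and $X\setminus Y$ has at least $\ell$ elements. Choose $B$ inside that set and $t$ in the other. The resulting 3-cycle enlarges $Y$ by (F3), a contradiction. ∎

### 6.2 The Hiding Lemma

Let $k\ge2$ be even and let $r\ge2$. Let $X$ and $Z$ be disjoint finite sets with $|Z|=k$ and $|X|\ge2rk+1$. Consider the alphabet
$$\Gamma=\mathrm{Alt}(X\cup Z)\times\mathrm{Alt}(X\cup Z)$$
and the morphism $v:\Gamma^+\to\mathrm{Sym}(X)$ given by $v(\alpha,\beta)=(\alpha\beta)|X$.

Intuitively, the letter $(\alpha,\beta)$ opens $k$ brackets, applies $\alpha$, applies $\beta$, and closes the brackets. A one-way automaton carries only one state across the boundary between $\alpha$ and $\beta$. The following definition records this limitation.

**Definition 14.** A morphism $h$ from $\Gamma^+$ to the relations on a set $Q$ is *split* if there are relations $P_\alpha$ and $P'_\beta$ on $Q$ such that $h(\alpha,\beta)=P_\alpha P'_\beta$ for all $(\alpha,\beta)\in\Gamma$.

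**Lemma 15** (Hiding Lemma). *Let $h_1,\dots,h_s$ be any finite number of split morphisms, each on a set with fewer than $r^k$ elements. Then there are words $w_\sigma\in\Gamma^+$, for $\sigma\in\mathrm{Alt}(X)$, such that $v(w_\sigma)=\sigma$ and each $h_i(w_\sigma)$ is independent of $\sigma$.*

*Proof.* Let $S$ be the finite semigroup of all tuples $(h_1(w),\dots,h_s(w),v(w))$ with $w\in\Gamma^+$. By (F1), choose an idempotent $e$ such that $G=eSe$ is a group. The last coordinate of $e$ is an idempotent permutation, so it is $1$.

Let $\rho:G\to\mathrm{Sym}(X)$ be the projection to the last coordinate. Its image contains $v(w)$ for every $w$. In particular it contains $\mathrm{Alt}(X)$, since $v(\sigma,1)=\sigma$ when $\sigma\in\mathrm{Alt}(X)$ is extended by the identity on $Z$.

Let $K_i$ be the kernel of the projection of $G$ to coordinate $i$. It suffices to show that $\rho(K_1\cap\dots\cap K_s)$ contains $\mathrm{Alt}(X)$. Indeed, every element of this intersection is the tuple of some word and agrees with $e$ in its first $s$ coordinates.

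For normal subgroups $K$ and $K'$ of $G$ we have $[K,K']\subseteq K\cap K'$. By (F2), if $\rho(K)$ and $\rho(K')$ contain $\mathrm{Alt}(X)$, then so does $\rho(K\cap K')$. Moreover, $\rho(K_i)$ is normal in $\rho(G)$. So, by (F2) again, it suffices to show that each $\rho(K_i)$ is nontrivial.

Suppose that $\rho(K_i)$ is trivial. Write $h=h_i$, and let $Q$, $P_\alpha$, and $P'_\beta$ be as in Definition 14. Let $\bar G$ be the projection of $G$ to coordinate $i$, and let $E$ be its identity. Then $\rho$ induces a homomorphism $\bar\rho:\bar G\to\mathrm{Sym}(X)$ with
$$\bar\rho\big(E\,h(w)\,E\big)=v(w)\qquad\text{for all }w\in\Gamma^+.$$

By Lemma 12, $\bar G$ is a permutation group on a set $\Omega$ with $|\Omega|\le|Q|<r^k$. Since $rk\ge4$, we have $|X|\ge9$ and $|X|>2+rk>2+\log_2|\Omega|$. By Theorem 1 there is a point $\omega=pE$, with $(p,p)\in E$, such that
$$H=\bar\rho(\bar G_\omega)\ \text{ does not contain }\mathrm{Alt}(X).\tag{4}$$
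We contradict (4) by showing that $H$ satisfies the hypothesis of Lemma 13 with $\ell=rk$.

Let $t\in X$, and let $B\subseteq X\setminus\{t\}$ have $rk$ elements. Partition $B$ into sets $B_1,\dots,B_k$ of size $r$, and write $Z=\{z_1,\dots,z_k\}$. For $a\in B_1\times\dots\times B_k$, define
$$\alpha_a=(z_1\;a_1)\cdots(z_k\;a_k),\qquad\gamma=(t\;z_1\;\cdots\;z_k),\qquad\beta_a=\alpha_a\gamma.$$
These permutations are even because $k$ is even. For two such tuples $a$ and $b$, let
$$g_{ab}=E\,P_{\alpha_a}P'_{\beta_b}\,E\in\bar G,\qquad v_{ab}=\bar\rho(g_{ab})=(\alpha_a\alpha_b\gamma)|X.$$

We have $v_{aa}=\gamma|X=1$, and every $v_{ab}$ has its support in $B\cup\{t\}$. The permutation $\alpha_a\alpha_b\gamma$ sends $t$ to $z_1$. It sends $z_j$ to $z_j\gamma$ if $a_j=b_j$, and to $a_j$ otherwise. So if $a\ne b$, then $v_{ab}$ sends $t$ to $a_j$, where $j$ is the first index with $a_j\ne b_j$. In particular, $v_{ab}$ moves $t$.

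For every $a$ we have
$$(p,p)\in E=g_{aa}g_{aa}^{-1}=\big(EP_{\alpha_a}\big)\big(P'_{\beta_a}Eg_{aa}^{-1}\big).$$
Choose $q_a\in Q$ with $(p,q_a)\in EP_{\alpha_a}$ and $(q_a,p)\in P'_{\beta_a}Eg_{aa}^{-1}$. There are $r^k>|Q|$ tuples, so $q_a=q_b$ for some $a\ne b$. For this pair,
$$(p,p)\in\big(EP_{\alpha_a}\big)\big(P'_{\beta_b}Eg_{bb}^{-1}\big)=g_{ab}\,g_{bb}^{-1}.$$

By Lemma 12, $g_{ab}g_{bb}^{-1}$ fixes $\omega$. Its image under $\bar\rho$ is $v_{ab}$, so $v_{ab}\in H$. This element moves $t$ and has its support in $B\cup\{t\}$. Lemma 13 now shows that $H$ contains $\mathrm{Alt}(X)$, contrary to (4). ∎

## 7. Main Proofs

The Hiding Lemma takes even permutations of $X\cup Z$ as its ingredients and produces all even permutations of $X$. We can therefore apply it repeatedly, once for each level of nesting.

**Theorem 16.** *Let $d\ge1$, let $k\ge2$ be even, and suppose that $(3d+2)k<2m$. Every one-way formula $\varphi$ of depth at most $d$ with $\mathcal L(\varphi)=\mathcal L(\Phi_m)$ contains a path automaton with at least $(d+1)^k-1$ states.*

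*Proof.* Let $r=d+1$. The hypothesis gives $dk\le m$ and $|X_{dk}|=2m-dk\ge2rk+1$. Suppose that every automaton of $\varphi$ has at most $r^k-2$ states. Then $|Q_\chi|<r^k$ for every modal subformula $\chi$.

We prove the following statement by induction on $j=0,\dots,d$:

> There are pairwise $\equiv_j$-equivalent blocks $u_\sigma$ of height $jk$, one for each $\sigma\in\mathrm{Alt}(X_{jk})$, with $\mathrm{val}(u_\sigma)=\sigma$.

**Base case:** The values of $\mathsf{rot}$ and $\mathsf{swap}$ generate $\mathrm{Sym}(X_0)$, and all words are $\equiv_0$-equivalent.

**Inductive step:** Let the blocks $u_\sigma$ be given for some $j<d$. We use the notation of Section 6.2 with $X=X_{(j+1)k}$ and $Z=X_{jk}\setminus X$.

The word $c=\mathsf{open}^k\,u_1u_1\,\mathsf{close}^k$ is a block of height $(j+1)k$ and value $1$. By Lemma 11(3) and (F1), there is an $N\ge1$ such that $\iota=c^N$ satisfies $\iota\iota\equiv_j\iota$. For $(\alpha,\beta)\in\Gamma$, define
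$$\ell_\alpha=\mathsf{open}^k\,u_\alpha,\qquad\ell'_\beta=u_\beta\,\mathsf{close}^k\,c^{N-1},\qquad\theta(\alpha,\beta)=\ell_\alpha\ell'_\beta,$$
and extend $\theta$ to a morphism on $\Gamma^+$. Each $\theta(w)$ is a block of height $(j+1)k$ and value $v(w)$. By the inductive hypothesis,
$$\ell_\alpha\equiv_j\ell_1,\qquad\ell'_\beta\equiv_j\ell'_1,\qquad\theta(w)\equiv_j\iota.\tag{5}$$

For each modal subformula $\chi$ of depth $j+1$ and all words $x$ and $y$, let
$$h^\chi_{x,y}(w)=M^\chi_{x\iota,\,\iota y}(\theta(w)).$$
By (3), (5), and Lemma 11(1), this is a morphism:
$$h^\chi_{x,y}(ww')=M^\chi_{x\iota,\,\theta(w')\iota y}(\theta(w))\;M^\chi_{x\iota\theta(w),\,\iota y}(\theta(w'))=h^\chi_{x,y}(w)\,h^\chi_{x,y}(w').$$
For the same reasons it is split:
$$h^\chi_{x,y}(\alpha,\beta)=M^\chi_{x\iota,\,\ell'_1\iota y}(\ell_\alpha)\;M^\chi_{x\iota\ell_1,\,\iota y}(\ell'_\beta).$$

Only finitely many distinct morphisms arise, since there are finitely many $\chi$ and the sets $\Gamma$ and $Q_\chi$ are finite. Apply the Hiding Lemma to all of them to obtain words $w_\sigma$ for $\sigma\in\mathrm{Alt}(X)$. Let
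$$u'_\sigma=\iota\,\theta(w_\sigma)\,\iota.$$
This is a block of height $(j+1)k$ and value $\sigma$, and $u'_\sigma\equiv_j\iota$. For all $\chi$, $x$, and $y$, we obtain from (3), (5), and Lemma 11(1) that
$$M^\chi_{x,y}(u'_\sigma)=M^\chi_{x,\iota y}(\iota)\;h^\chi_{x,y}(w_\sigma)\;M^\chi_{x\iota,y}(\iota).$$
The right side does not depend on $\sigma$. By Lemma 11(2), the blocks $u'_\sigma$ are pairwise $\equiv_{j+1}$-equivalent. This completes the induction.

Now take the blocks for $j=d$, and let $\tau\in\mathrm{Alt}(X_{dk})$ move the point $dk$. Consider the traces
$$\pi=\mathsf{swap}\ \mathsf{swap}\ u_1\ \mathsf{end}\qquad\text{and}\qquad\pi'=\mathsf{swap}\ \mathsf{swap}\ u_\tau\ \mathsf{end}.$$
On both, $W_m$ enters the block in state $R_0$, which represents the track $dk$. By Lemma 5, it reaches $\mathsf{end}$ in state $R_0$ on $\pi$ and in a different state on $\pi'$. So $\pi\in\mathcal L(\Phi_m)$ and $\pi'\notin\mathcal L(\Phi_m)$. But $u_1\equiv_du_\tau$, so $\varphi$ has the same truth value at position $0$ of both traces. This is a contradiction. ∎

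**Corollary 17.** *Let $\varphi$ be a one-way formula with $\mathcal L(\varphi)=\mathcal L(\Phi_m)$.*

1. *If $\varphi$ has depth at most $d$, where $1\le d\le m/6$, then it contains a path automaton with at least $(d+1)^{m/(6d)}-1$ states.*
2. *Fix $c\ge1$. If $m$ is sufficiently large and all automata of $\varphi$ have at most $m^c$ states, then $\varphi$ has depth at least $m/(12(c+1))$.*

*Proof.* For (1), let $\xi=(m-1)/(3d+2)$ and $k=2\lfloor\xi\rfloor$. Since $m\ge6d$, we have $\xi\ge(5m/6)/(5d)=m/(6d)\ge1$. Hence $k\ge2$ and $k\ge\xi\ge m/(6d)$. Also $(3d+2)k\le2m-2$, so Theorem 16 applies.

For (2), let $d$ be the depth of $\varphi$. If $d\le\sqrt m$, then (1), applied with depth bound $\lfloor\sqrt m\rfloor$, gives $m^c+1\ge2^{\sqrt m/6}$. This fails for large $m$. If $\sqrt m<d\le m/6$, then (1) gives $m^{c+1}\ge m^c+1\ge m^{m/(12d)}$, which is the claim. If $d>m/6$, there is nothing to prove. ∎

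Finally, we combine the two bounds. Let $s(n,d)$ be the least $s$ with the following property. For every path automaton $U$ with at most $n$ states and no tests, the language of $\langle U\rangle\mathbf{true}$ is defined by a one-way formula of depth at most $d$ whose automata each have at most $s$ states.

**Theorem 18.** *For $1\le d\le n/21$,*
$$(d+1)^{n/(21d)}-1\;\le\;s(n,d)\;\le\;2(3d)^{2\lceil(n+1)/d\rceil}.$$
*Hence $s(n,d)=(d+1)^{\Theta(n/d)}$, uniformly in this range. For each $n$, a single deterministic automaton over three propositions witnesses the lower bound for all these $d$.*

*Proof.* The upper bound is Theorem 8 with $d_0=0$. For the lower bound, let $m=\lfloor(n-1)/3\rfloor$, so that $W_m$ has at most $n$ states. Since $n\ge21$, we have $m\ge(n-3)/3\ge2n/7$. Thus $m/(6d)\ge n/(21d)\ge1$, and Corollary 17(1) applies. ∎

## 8. Conclusion

Reversals within a path automaton give ALDL$_f$ a form of succinctness that automata connectives and past modalities do not provide by themselves. At any fixed nesting depth, removing reversals costs exponentially many states. Keeping the automata polynomial requires linear depth. With shared subformulas, linear depth suffices to keep the whole formula polynomial.

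We have not determined the constant in the exponent of Theorem 18. We also prove no superpolynomial lower bound for formulas of unrestricted depth. Corollary 9 rules out such a bound for shared size, but not for the measure of [SV25], which counts repeated subformulas separately.
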